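# Limits of delayed feedback control of active particles: a single delay reaches the optimal large-Péclet exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a planar active Brownian particle can be steered to a distant target if its position is measured exactly but its orientation is hidden. The only control is the propulsion speed, which is bounded, and the arrival time is defined as distance over mean drift. We prove that every strategy, whatever its memory, takes at least $\sqrt{1+2/\mathrm{Pe}}$ times as long as ideal photon nudging, where Pe is the Péclet number. For the delayed motility laws of Khadem and Klapp, optimized over their parameters and over delays up to the rotational relaxation time, the relative excess time is of order $\mathrm{Pe}^{-2/3}$ at large Pe. We then construct feedback laws that also use only one delayed displacement, but whose excess is $\mathrm{Pe}^{-1+o(1)}$. These laws have no internal state. They store what they have learned about the orientation in the motion of the particle.

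## I. Introduction

A light-driven microswimmer can be guided without any torque, by switching on its propulsion whenever it happens to face the target. This method, photon nudging, is well established experimentally [1–3], and it is one of many feedback schemes now used in active matter [4]. It requires the orientation of the swimmer, which is hard to image for small particles.

Khadem and Klapp [5] proposed to replace the orientation by the displacement $\mathbf r(t)-\mathbf r(t-\delta)$ over a delay time $\delta$. They obtained an arrival time for a linear law from a small-delay expansion, following Ref. [6]. Their simulations of a delayed nudging law came close to the same law fed with the true orientation. This raises two questions. How much time must be lost when the orientation is hidden? And how much more is lost by keeping only one past position?

The difficulty is that translational noise masks the orientation unless the particle swims. A controller that stops a particle heading the wrong way also stops learning about it. To notice that the particle has turned around, it must accept some motion away from the target.

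We answer both questions at the level of the exponent at large Péclet number. First, we prove a lower bound on the arrival time for all position-based strategies. Second, we show that the motility laws of Ref. [5] miss this bound by a power of Pe. Third, and this is the main result, we close that gap in the exponent with a law that still depends only on $\mathbf r(t)-\mathbf r(t-\delta)$.

Information bounds on navigation speed are known for agents that sense a direction and reorient [7–9]. The closest is Ref. [9], which applies the Cramér–Rao inequality to renewal strategies with a prescribed supply of information. Hidden propulsion has also been inferred from positions in order to extract work [10,11]. Here, in contrast, propulsion is both the only actuator and the only source of information. Our lower bound uses the method of van Trees and of Bobrovsky and Zakai [12]. The construction draws on two further ideas. In restless bandit problems, a diffusing option is re-examined after a time comparable to the square of its deficit [13]. Delayed loops can store information through multistability [14], and delayed feedback can sustain the motion of a Brownian particle [15].

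Section II defines the model. Section III A treats arbitrary strategies, Sec. III B the laws of Ref. [5], and Sec. III C the new construction. Section IV summarizes the results and their limitations.

## II. System of interest and model

We consider an active Brownian particle that translates and rotates in the plane, with diffusion constants $D_T,D_R>0$. Its propulsion speed is $u(t)v_m$ with $0\le u\le1$. There is no trapping force, as in the photon-nudging model of Ref. [5]. The target lies far away in the positive $x$-direction. Measuring time in units of $\tau_R=1/D_R$ and speed in units of $v_m$, we have

$$
d\mathbf r=u\,\mathbf e\,dt+\epsilon\,d\mathbf W,\qquad d\phi=\sqrt2\,dB,\qquad \mathbf e=(\cos\phi,\sin\phi). \tag{1}
$$

Here $\mathbf W$ and $B$ are independent standard Brownian motions, $\mathbf r(0)=0$, $\phi(0)$ is uniformly distributed, and

$$
\mathrm{Pe}=\frac{v_m}{\sqrt{D_TD_R}},\qquad \epsilon=\frac{\sqrt2}{\mathrm{Pe}} .
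$$

A *strategy* is any progressively measurable choice of $u$ based on the positions observed so far and, possibly, on independent random numbers. A *single-delay law* makes $u(t)$ a fixed measurable function of $\mathbf r(t)-\mathbf r(t-\delta)$, with $u=0$ for $t<\delta$.

To admit discontinuous laws, we define the solution of Eq. (1) by Girsanov's theorem [16]. Under a reference measure $\mathbb P_0$, let $\mathbf r/\epsilon$ be a Brownian motion independent of $\phi$. The physical measure has the density

$$
\exp\Big(\epsilon^{-2}\int_0^t u\,\mathbf e\cdot d\mathbf r-\tfrac12\epsilon^{-2}\int_0^t u^2\,dt'\Big). \tag{2}
$$

Under this measure, $\mathbf W$ is a Brownian motion even conditionally on the entire path of $\phi$.

As in the theory of Ref. [5], we define the arrival time over a distance $L$ through the drift:

$$
\tau_{\rm arr}=L/V,\qquad V=\lim_{t\to\infty}\langle x(t)\rangle/t .
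$$

We put $\tau_{\rm arr}=\infty$ if $V\le0$. If the limit does not exist, all our bounds hold for both the upper and the lower limit.

With the orientation known, the best choice is $u=1$ exactly when $\cos\phi>0$. This ideal nudging gives $V=1/\pi$, that is, $\tau_{\rm id}=\pi L/v_m$ in physical units. The instantaneous loss relative to it is

$$
\ell=(\cos\phi)_+-u\cos\phi,\qquad 0\le\ell\le|\cos\phi| .
$$

The long-time average of $\langle\ell\rangle$ is $\Delta=1/\pi-V$. Our figure of merit is the relative excess time

$$
\mathcal E=\frac{\tau_{\rm arr}}{\tau_{\rm id}}-1=\frac{\pi\Delta}{1-\pi\Delta}. \tag{3}
$$

We call a time interval of length $\delta$ a *window*. An overbar denotes the average over the window $[t-\delta,t]$. Since $\langle\bar\ell\rangle$ also has long-time average $\Delta$, it suffices to bound $\langle\ell\rangle$, $\langle\bar\ell\rangle$ or their sum uniformly at large $t$.

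## III. Feedback control based on positions

### A. Arbitrary memory

**Result 1.** *For every* Pe *and every strategy in the model of Sec. II,*

$$
\tau_{\rm arr}\ \ge\ \frac{\pi L}{v_m}\sqrt{1+\frac{2}{\mathrm{Pe}}}\,. \tag{4}
$$

We first give the controller, for free, the information it would gain by always swimming at full speed. Under $\mathbb P_0$, let $\mathbf r'/\epsilon$ be a further independent planar Brownian motion, and put

$$
d\mathbf Y=u\,d\mathbf r+\sqrt{1-u^2}\,d\mathbf r' .
$$

By Lévy's characterization, $\mathbf Y/\epsilon$ is a Brownian motion under $\mathbb P_0$, and it is independent of $\phi$. We extend the physical measure by the density

$$
\exp\Big(\epsilon^{-2}\int_0^t\mathbf e\cdot d\mathbf Y-\tfrac12\epsilon^{-2}t\Big). \tag{5}
$$

Averaging Eq. (5) over $\mathbf r'$ returns Eq. (2), so the particle is unaffected.

The density (5) depends only on $\phi$ and $\mathbf Y$. Hence the conditional mean $\mathbf m$ of $\mathbf e(t)$, given $\mathbf r$, $\mathbf r'$ and the random numbers, is a function of $\mathbf Y$ alone. The joint law of $(\phi,\mathbf Y)$ is that of Eq. (1) with $u\equiv1$, so $\mathbf m$ is isotropically distributed. Writing $\hat\phi$ for its polar angle, we obtain

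$$
\langle u\cos\phi\rangle=\langle u\,m_x\rangle\le\langle(m_x)_+\rangle=\frac{\Gamma}{\pi},
\qquad \Gamma=\langle|\mathbf m|\rangle=\langle\cos(\phi(t)-\hat\phi)\rangle. \tag{6}
$$

To bound $\Gamma$, we shift the path $\phi(t')$ by $bK(t')$ at fixed $\mathbf Y$, where $K(t')=e^{-\mathrm{Pe}\,(t-t')}$. The uniform initial law is invariant under this shift. The increments transform by the Cameron–Martin formula. Differentiating $\langle\sin(\phi(t)+b-\hat\phi)\rangle$ at $b=0$ therefore gives

$$
\Gamma=\langle\Sigma\,\sin(\phi(t)-\hat\phi)\rangle,\qquad
\Sigma=\frac12\int_0^t\dot K\,d\phi-\epsilon^{-2}\int_0^tK\,\partial_\phi\mathbf e\cdot d\mathbf Y .
$$

Since $\mathbf e\cdot\partial_\phi\mathbf e=0$, the two terms of $\Sigma$ are integrals against independent Brownian motions. Thus

$$
\langle\Sigma^2\rangle=\frac12\int_0^t\dot K^2dt'+\epsilon^{-2}\int_0^tK^2dt'\le\frac{\mathrm{Pe}}2 .
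$$

Jensen's inequality gives $\langle\sin^2(\phi(t)-\hat\phi)\rangle\le1-\Gamma^2$. The Cauchy–Schwarz inequality then yields $\Gamma^2\le(1-\Gamma^2)\mathrm{Pe}/2$, that is, $\Gamma\le(1+2/\mathrm{Pe})^{-1/2}$. Together with Eq. (6), this proves Result 1.

### B. Linear feedback and photon nudging

#### 1. Strategies of control

A single-delay law observes the velocity estimate

$$
\mathbf p=\frac{\mathbf r(t)-\mathbf r(t-\delta)}{\delta}=\overline{u\mathbf e}+\mathbf n .
$$

The noise $\mathbf n$ is Gaussian and independent of $\phi$, with standard deviation $\sigma=\epsilon/\sqrt\delta$ per component. Let $\alpha\in[0,\pi]$ be the angle between $\mathbf p$ and the positive $x$-axis. We consider the two families

$$
u=\min\{1,(b_0+b_1p_x)_+\},\qquad b_0,b_1\ge0, \tag{7}
$$

$$
u=G(\alpha),\qquad G:[0,\pi]\to[0,1]\ \text{nonincreasing}. \tag{8}
$$

Equation (7) is the linear motility law of Ref. [5], clipped to the admissible speeds. Equation (8) contains its nudging law for every cut-off angle, gain and base speed compatible with $u\le1$.

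**Result 2.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large* Pe. *Every law (7) or (8) with $\delta\le\tau_R$ has $\mathcal E\ge c\,\mathrm{Pe}^{-2/3}$. The law with $u=1$ for $p_x>0$ and $u=0$ otherwise, used with $\delta=\epsilon^{2/3}\tau_R$, has $\mathcal E\le C\,\mathrm{Pe}^{-2/3}$.*

In this subsection, $c$ and $C$ denote absolute constants that may change from line to line. Because $\sigma^2\delta=\epsilon^2$, either $\sigma\ge\epsilon^{2/3}$ or $\delta>\epsilon^{2/3}>\sigma$. The lower bound therefore follows from the next two estimates.

#### 2. Cost of a short delay

We show that $\Delta\ge c\sigma'$, where $\sigma'=\min(1,\sigma)$. Consider the disk of radius $2\sigma$ centered at $(5\sigma,0)$.

Suppose first that $u\ge\sigma'/20$ on this disk. With probability at least $c$, we have $\cos\phi\le-1/2$ throughout the window and $|\mathbf n-(5\sigma,0)|\le\sigma$. On this event, if $\bar u>\sigma$, then $\bar\ell\ge\sigma/2$. If not, $\mathbf p$ lies in the disk and $\ell\ge\sigma'/40$.

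Suppose instead that $u<\sigma'/20$ at some point of the disk. For the law (7), this gives $b_0+3\sigma b_1<\sigma'/20$. Hence $\langle u\rangle\le b_0+b_1(1+\sigma)<1/15$, and $\Delta\ge1/\pi-1/15$.

For the law (8), it gives $G\le1/20$ on $[\pi/3,\pi]$. With probability at least $c$, the noise $\mathbf n$ and all orientations in the window lie in the convex cone of polar angles $[\pi/3,5\pi/12]$. Then so does $\mathbf p$, and $\ell\ge0.95\cos(5\pi/12)$.

#### 3. Cost of a long delay

We show that $\Delta\ge c\delta$ if $\sigma\le\delta\le1$. Put $\omega=\sqrt\delta/100$ and $\theta=\pi/2-\phi$ modulo $2\pi$. Both laws are nondecreasing functions of a scalar $X$, namely $X=p_x$ or $X=\cos\alpha$. We consider two events, each of which includes the condition $|\mathbf n|\le\omega$. By Brownian scaling, each has probability at least $c\omega$.

In the first event, $\theta\in[\omega,2\omega]$ throughout the window. If $\bar u<1/2$, then $\bar\ell\ge\omega/4$. Otherwise $p_x\le3\omega$ and $|\mathbf p|\ge0.48$, so $X\le7\omega$.

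In the second event, $\theta\in[20\omega,30\omega]$ during the first 99% of the window, $|\theta|\le30\omega$ during the rest, and $\theta(t)\le-\omega$. If the integral of $u$ over the first part is below $\delta/2$, then $\bar\ell\ge\omega$. Otherwise $p_x\ge\frac12\sin(20\omega)-1.3\omega\ge8.6\omega$ and $|\mathbf p|\le1.01$, so $X\ge8\omega$.

If the law has $u\le1/2$ at $X=7\omega$, then $\ell+\bar\ell\ge\omega/4$ on the first event. If not, the same holds on the second event. In both cases $\langle\ell+\bar\ell\rangle\ge c\omega^2$, as claimed.

#### 4. Optimal delay

We now take the on–off law of Result 2, for which $\sigma=\delta=\epsilon^{2/3}$. Condition on $\cos\phi(t)=z$ and let $i=\lfloor|z|/\sqrt\delta\rfloor$. The past increments of $\phi$ are independent of $z$, because $\phi(0)$ is uniform. Outside an exceptional event of probability at most $Ce^{-ci}$, the following hold:

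- During the last $i$ windows, $|\cos\phi-z|\le|z|/2$ and $|n_x|<|z|/2$.
- Throughout one of these windows, other than the first and the last, $n_x>0$.

The first statement follows from Gaussian tail bounds. The second holds because alternate windows are independent trials with a fixed positive success probability. We count $i<3$ as exceptional.

Suppose that both statements hold and $z>0$. Then $u=1$ throughout the window in which $n_x>0$. From then on $p_x\ge z/2-|n_x|>0$, so the laser stays on and $\bar\ell(t)=0$.

Suppose that they hold and $z<0$. Let $t'$ be the last time in the final window at which $p_x\ge0$; if there is none, $\bar\ell(t)=0$. The laser is off after $t'$, so $\bar\ell(t)\le\bar\ell(t')\le n_x(t')$. This contributes at most $C\sigma$ to $\langle\bar\ell\rangle$.

On the exceptional event we use $\bar\ell\le\overline{|\cos\phi|}$ and the Cauchy–Schwarz inequality. A given $i$ has probability at most $C(i+1)\sqrt\delta$, so these events contribute at most $C\delta\sum_i(i+1)^2e^{-ci}$. Hence $\Delta\le C(\sigma+\delta)$, which completes the proof of Result 2.

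### C. Storing the orientation in the motion

**Result 3.** *Fix an integer $J\ge3$. In the model of Sec. II, for all* Pe *above a threshold depending on $J$, there is an explicit single-delay law with $\delta=\sqrt2\,\tau_R/\mathrm{Pe}$ such that*

$$
\mathcal E\le\mathrm{Pe}^{-1+2/J}. \tag{9}
$$

*With Result 1, it follows that the infimum of $\mathcal E$ over single-delay laws and its infimum over all strategies are both $\mathrm{Pe}^{-1+o(1)}$ as $\mathrm{Pe}\to\infty$.*

#### 1. Strategy of control

We first describe the idea. A particle with $\cos\phi=-\psi<0$ needs a time of order $\psi^2$ to turn towards the target. It should be tested about that often, so the controller should remember the order of magnitude of $\psi$.

We provide $J$ self-sustaining states, in which a very low speed produces a displacement that calls for the same speed. Thermal noise ends state $j$ at a rate that increases with $j$, and a test pulse follows. The displacement caused by the pulse stays visible for one window. During that time the law prescribes the low speed appropriate to the measured $\psi$. When the pulse leaves the window, this speed remains as the memory.

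We set $\delta=\epsilon$ and from now on measure time in units of $\delta$. With $\kappa=\sqrt{\epsilon\ln(1/\epsilon)}$, define $w=u/\kappa$ and $\mathbf Z=\mathbf p/\kappa$. Then

$$
\mathbf Z(t)=\int_{t-1}^tw\,\mathbf e\,dt'+\mathbf N(t),\qquad
\mathbf N(t)=\frac{\mathbf W(t)-\mathbf W(t-1)}{\sqrt{\ln(1/\epsilon)}}, \tag{10}
$$

where $\mathbf W$ is again a standard Brownian motion. The angle has variance $2\epsilon$ per unit time. We also write

$$
a(t)=\int_{t-1}^tw\,dt',\qquad \dot a=w(t)-w(t-1).
$$

The following constants depend only on $J$. For $0\le j\le J$ and $0\le k<J$, put

$$
T_j=(2000J)^{-j-1},\qquad H=8/T_J,\qquad s_j=jH,\qquad S=s_J,\qquad M=10S,
$$

$$
d_j=HT_j/2\ge4,\qquad h_j=\sqrt{1-j/J},\qquad U_k=M/(3T_{k+1}).
$$

We take $\gamma>0$ sufficiently small, depending only on $J$, and put

$$
\rho=\gamma/M,\qquad \zeta=\rho^2/100,\qquad \eta=\gamma\zeta/100 .
$$

The scales that depend on $\epsilon$ are

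$$
\lambda=\epsilon^{-1/(2J)},\qquad n_j=\lambda^{J-j+1},\qquad \psi_j=\lambda^{(3-J-j)/2},
$$

where we also use $\psi_{J+1}$. As $\epsilon\to0$, we have $\lambda\to\infty$, $\psi_1\to0$ and $\psi_J/\kappa\to\infty$. Below, constants $C$ and the rates of terms $o(1)$ depend only on $J$.

For a point $\mathbf z$ with $z_x<0$, we label its direction by $\xi=\operatorname{arsinh}(z_y/|z_x|)$, so that $|z_x|/|\mathbf z|=\operatorname{sech}\xi$. We round this direction and assign it a level:

$$
\chi(\mathbf z)=\operatorname{sech}\big(\rho\lfloor|\xi|/\rho\rfloor\big),\qquad
k(\mathbf z)=\#\{1\le j\le J:\ \chi(\mathbf z)\le2\psi_j\}.
$$

Note that $|z_x|/|\mathbf z|\le\chi\le e^\rho|z_x|/|\mathbf z|$. The law prescribes $w$ as the following function of $\mathbf z=\mathbf Z(t)$.

| Region | Definition | $w$ |
|---|---|---|
| Cell $\mathcal C_0$ | $\lvert\mathbf z\rvert\le d_0$ and $z_x\le h_0$ | $s_0=0$ |
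| Cell $\mathcal C_j$, $1\le j<J$ | $s_j-d_j\le\lvert\mathbf z\rvert\le s_j+d_j$ and $\lvert z_x\rvert\le h_j$ | $s_j$ |
| Gate | $\lvert\mathbf z\rvert>S-H/2$ and $z_x>\gamma$ | $1/\kappa$ |
| Spokes | $\lvert\mathbf z\rvert>S-H/2$, $\ -2M\le z_x\le-\gamma$, $\ \operatorname{dist}(\xi,\rho\mathbb Z)\le\zeta$, $\ k(\mathbf z)<J$ | $U_{k(\mathbf z)}/\chi(\mathbf z)$ |
| Far region $\mathcal F$ | $z_x\le-M$ | $s_{k(\mathbf z)}$, except on spokes |
| Elsewhere | | $S$ |

On the spokes, $S\le w\le U_{J-1}/(2\psi_J)$. Hence $0\le u\le1$ everywhere once $\epsilon$ is small.

The cells hold the memory. The gate and the spokes generate test pulses, and the far region records their outcome. The gate also sustains full speed when the particle faces the target.

#### 2. Typical fluctuations

We use Schilder's theorem [17] in the following form. On a bounded time interval, the probability that $\mathbf W/\sqrt{\ln(1/\epsilon)}$ lies in a closed set of paths is at most $\epsilon^{A-o(1)}$. For an open set, it is at least $\epsilon^{A+o(1)}$. Here $A$ is the infimum of $\frac12\int|\dot{\mathbf f}|^2$ over the set, and paths carry the uniform topology. In particular, for fixed $h>0$,

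$$
\mathbb P\big(|\mathbf N|\ge h\text{ somewhere in a given window}\big)\le\epsilon^{h^2/2-o(1)}. \tag{11}
$$

Fix a time $t_*\ge3n_0$, at which we shall estimate $\langle\bar\ell\rangle$. With probability $1-o(\epsilon)$, the following four statements hold.

**(G1)** For $0\le j\le J$, $|\phi(t)-\phi(t_*)|\le\psi_{j+1}$ on $[t_*-2n_j,t_*]$.

**(G2)** $|\mathbf N|\le2$ on $[t_*-2n_0,t_*]$.

**(G3)** For each $j<J$ and each sign, $\pm N_x>h_j+T_0$ throughout some interval of length $T_0$ within $[t_*-n_j+1,\,t_*-n_j/2]$.

**(G4)** $N_x>\gamma$ throughout some window within $[t_*-\lambda+1,\,t_*-1]$.

For (G1), the variance over the interval is $4\epsilon n_j=4\psi_{j+1}^2/\lambda$, so the failure probability is at most $Ce^{-\lambda/8}$. Statement (G2) follows from Eq. (11) and $n_0\le\epsilon^{-2/3}$.

For (G3), consider a path that changes linearly by $\pm(h_j+2T_0)$ in time $1-T_0$ and is otherwise constant. Its action is at most $h_j^2/2+3T_0$. One attempt thus succeeds with probability at least $\lambda^{j-J-1/2}$. There are at least $n_j/C$ independent attempts, so all fail with probability at most $e^{-\sqrt\lambda/C}$. The same argument proves (G4), using a path of slope $2\gamma$ over two windows, whose action is $4\gamma^2<1/(4J)$.

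All statements about trajectories below assume (G1)–(G4). By (G1) and (G2),

$$
a\cos\psi_1-2\le|\mathbf Z|\le a+2 . \tag{12}
$$

This implies that a short absence from a cell cannot be undone.

**Escape property.** *Let $j<J$ and $t_*-n_0\le t_0\le t_1-1\le t_*-1$. Suppose that on $(t_0,t_1]$ we have $w\ge s_{j+1}$ whenever $\mathbf Z\notin\mathcal C_j$. If $\mathbf Z\notin\mathcal C_j$ on $(t_0,t_0+T_j)$, then $\mathbf Z\notin\mathcal C_j$ on $[t_0+1,t_1]$.*

Otherwise, let $t\ge t_0+1$ be the first time in that range with $\mathbf Z\in\mathcal C_j$. Throughout the window ending at $t$ we have $w\ge s_j$. This window meets $(t_0,t_0+T_j)\cup(t_0+1,t)$ in a set of length at least $T_j$, on which $w\ge s_j+H$. Thus $a(t)\ge s_j+2d_j$. Equation (12) gives $|\mathbf Z(t)|>s_j+d_j$, a contradiction.

#### 3. Heading towards the target

Assume $\cos\phi(t_*)>4\psi_J$. We show that $\bar\ell(t_*)=0$.

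We first prove by induction that $w\ge s_j$ on $[t_*-n_j,t_*]$. This is trivial for $j=0$. Assume it for some $j<J$, and let $t\in[t_*-n_j+1,t_*]$. Then $a\ge s_j$, so $\mathbf Z$ lies in no cell below $\mathcal C_j$.

By (G1), $-\cos\phi\le\psi_{j+1}$ in the window ending at $t$. If $\mathbf Z\in\mathcal F$, it follows that $M\le|Z_x|\le a\psi_{j+1}+2$. Equation (12) then gives $|Z_x|/|\mathbf Z|\le1.5\psi_{j+1}$, and hence $k(\mathbf Z)\ge j+1$. Therefore $w\ge s_{j+1}$ whenever $\mathbf Z\notin\mathcal C_j$.

Inside $\mathcal C_j$, the quantity $a$ is bounded, so $Z_x\ge N_x-o(1)$. The positive fluctuation in (G3) thus keeps $\mathbf Z$ outside $\mathcal C_j$ for a time $T_0\ge T_j$. The escape property gives $w\ge s_{j+1}$ on $[t_*-n_{j+1},t_*]$, which completes the induction.

For $j=J$, we obtain $|\mathbf Z|>S-H/2$ on $[t_*-\lambda+1,t_*]$. Moreover, $\cos\phi\ge3\psi_J$ on $[t_*-2\lambda,t_*]$. Throughout the window supplied by (G4), $\mathbf Z$ therefore lies in the gate and $u=1$. After any full window with $u=1$, we have $Z_x\ge3\psi_J/\kappa-2>\gamma$. By continuity, $\mathbf Z$ stays in the gate until $t_*$, and $\bar\ell(t_*)=0$.

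#### 4. Heading away from the target

Here and in the next subsection, assume $\psi=-\cos\phi(t_*)>4\psi_J$. We write $\mathbf e$ for $\mathbf e(t_*)$ and put

$$
m=\#\{1\le j\le J:\ \psi\le4\psi_j\}<J,\qquad q=\psi a,\qquad I=[t_*-n_{m+1},t_*].
$$

Thus $\psi>4\psi_{m+1}$. If $m\ge1$, then $\psi\le4\psi_1=o(1)$. Since $s_0=0$, we have in all cases

$$
s_j\psi=o(1)\quad\text{for }j\le m. \tag{13}
$$

By (G1), $\mathbf Z$ differs from $a\mathbf e+\mathbf N$ by at most $q\lambda^{-1/2}$ on $[t_*-2n_{m+1}+1,t_*]$.

We shall use a simple observation twice. In an interval of length at most 1, the integral of $\psi w$ over the times with $q\le q_0$ is at most $q_0$. Indeed, all these times lie in the window that ends at the last of them.

If $q>2M+3$, then $Z_x<-2M$ and $w\le S$. The observation therefore gives

$$
q\le3M,\qquad \mathbf Z=a\mathbf e+\mathbf N+o(1), \tag{14}
$$

on $I$ and on the window preceding it.

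If $q>20$, then $Z_x<0$ and $\chi(\mathbf Z)\ge(q-3)/(a+2)\ge\psi/2$. Hence $k(\mathbf Z)\le m$ and $w\le2U_m/\psi$. For any interval of length $\tau\le1$ in the same range of times, the observation gives

$$
\psi\int w\,dt\le20+2U_m\tau. \tag{15}
$$

This speed limit keeps the system from settling in a cell whose index is too high.

**Selection property.** *Let $t_1\in[t_*-\lambda,t_*]$ and $\mathbf Z(t_1)\in\mathcal C_j$. If $\mathbf Z$ visits neither $\mathcal F$ nor a lower cell during $(t_1-1,t_1)$, then $j\le m$.*

Suppose that $j>m$. Assume first that there is no visit to $\mathcal F$ or to a lower cell in $I$ before $t_1$. The negative fluctuation in (G3) lies in $I$, more than one window before $t_1$. During it, $Z_x\le N_x<-h_j$, so $\mathbf Z\notin\mathcal C_j$. The escape property then contradicts $\mathbf Z(t_1)\in\mathcal C_j$.

Otherwise, let $t_0\le t_1-1$ be the last such visit. The escape property gives the same contradiction if $\mathcal C_j$ cannot be reached within a time $T_j$ after $t_0$. There are two cases.

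- From a lower cell, $a$ must grow by at least $H-2d_0-5\ge H/2$. While $a\le s_j$, it grows at a rate of at most $S$. This takes a time of at least $1/(2J)>T_j$.
- From $\mathcal F$, the quantity $q$ must fall from at least $M-3$ to at most $S$. We have $\dot q\ge-\psi w(t-1)$ and $T_j\le T_{m+1}$. By Eq. (15), $q$ falls by at most $20+2M/3$ in the time $T_j$, which is not enough.

This proves the selection property.

#### 5. Role of translational noise

We say that the system is *at rest in $\mathcal C_j$* if $w=s_j$ throughout the preceding window. We now show that a fairly likely noise history brings it to rest in a cell with $j\le m$, whatever its previous state.

A *trial* occupies $J+7$ consecutive windows within $[t_*-\lambda,t_*]$. We relabel this period as $[-1,J+6]$. We shall prescribe a continuous, piecewise linear path $\boldsymbol\nu$ on $[0,J+6]$, whose slope depends only on the past and on the path of $\phi$. The trial *succeeds* if $|\mathbf N-\boldsymbol\nu|\le\eta$ on $[0,J+6]$. Trials are only a device of the proof and are not performed by the controller. In a successful trial, Eq. (14) gives

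$$
|\mathbf Z-a\mathbf e-\boldsymbol\nu|\le2\eta. \tag{16}
$$

**A corridor between the spokes.** By reflection symmetry, we may assume $e_y\ge0$. Put

$$
\mathbf e_\perp=(\sqrt{1-\psi^2},\psi),\qquad P=\mathbf Z\cdot\mathbf e_\perp,\qquad Q=\psi\,\mathbf Z\cdot\mathbf e .
$$

Then $|Z_x+Q|\le|P|$. For $Q>0$, the angle from $\mathbf e$ to $\mathbf Z$ is $\arctan(\psi P/Q)$. The derivative of $\xi$ with respect to this angle is $|\mathbf Z|/|Z_x|$. Consequently,

$$
\frac12\le\frac{d\xi}{d(P/Q)}\le2\qquad\text{for }|P|\le Q/10. \tag{17}
$$

Let $\xi(\mathbf e)\in[i\rho,(i+1)\rho)$ and $k=k(\mathbf e)$. Since $\chi(\mathbf e)\ge\psi$, we have $k\le m$. Define $\boldsymbol\nu_0=\pm(\gamma\rho/10)\,\mathbf e_\perp$, with the sign pointing towards the farther end of this interval of $\xi$.

When $\boldsymbol\nu=\boldsymbol\nu_0$, Eq. (16) gives $Z_x<\gamma$ and $0.09\gamma\rho\le|P|\le0.11\gamma\rho$. If also $Z_x\le-\gamma$, then $0.99\gamma\le Q\le4M$. By Eq. (17), $\xi(\mathbf Z)$ is then displaced from $\xi(\mathbf e)$ towards the farther end, by more than $\zeta$ and less than $\rho/4$. So $\mathbf Z$ misses the spokes, and $k(\mathbf Z)=k$. We have shown that

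$$
\text{while }\boldsymbol\nu=\boldsymbol\nu_0:\qquad w\le S,\quad\text{and}\quad w=s_k\ \text{ if }\ \mathbf Z\in\mathcal F. \tag{18}
$$

**Waiting.** We begin with $\boldsymbol\nu=\boldsymbol\nu_0$. From time 1 on, $a\le S$, so $\mathbf Z\notin\mathcal F$ and $w\in\{s_0,\dots,s_J\}$. Let $t_1\ge2$ be the first time at which one of the following holds.

- **(A)** $\mathbf Z(t_1)$ lies in a cell $\mathcal C_j$, and no lower cell was visited during $(t_1-1,t_1)$.
- **(B)** No cell was visited during $(t_1-1,t_1)$.

Both conditions define closed sets of times, so $t_1$ is a stopping time. If both hold, we use (B).

At a time when neither holds, $w$ takes a strictly smaller value somewhere in the preceding window. Since $w$ has only $J+1$ possible values, this cannot happen $J+1$ times in succession. Hence $t_1\le J+3$ in a successful trial. To define $\boldsymbol\nu$ for all outcomes, we keep it constant if no such time has occurred by $J+3$.

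**Case (A).** The selection property gives $j\le m$. At time $t_1$, we have $s_j\le a\le s_j+d_j+\gamma/5$. Let $\boldsymbol\nu$ move linearly to $\boldsymbol\nu_0-\gamma\mathbf e$ in a time $\gamma/(4S)$ and then stay there.

During the move, $w\in\{s_j,S\}$. Thus $a$ stays at least $s_j$ and grows by at most $\gamma/4$. After the move, Eqs. (13) and (16) place $\mathbf Z$ in the interior of $\mathcal C_j$ whenever $s_j\le a\le s_j+d_j+\gamma/2$. There $\dot a=s_j-w(t-1)\le0$, while $a$ cannot fall below $s_j$. So $\mathbf Z$ remains in $\mathcal C_j$, and one window later the system is at rest.

**Case (B).** Now $w=S$ on $(t_1-1,t_1)$, so $\dot q=\psi(w-S)$ on $(t_1,t_1+1)$. Put $T=120T_{k+1}$. Let $\boldsymbol\nu$ follow the polygon

$$
\boldsymbol\nu_0\ \to\ (4\gamma,0)\ \to\ \mathbf 0\ \to\ 10\gamma\,\mathbf e_\perp\ \to\ \boldsymbol\nu_0,
$$

taking a time $T$ for each leg, and then stay at $\boldsymbol\nu_0$.

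Until $\mathbf Z$ first enters $\mathcal F$, the quantity $q$ does not decrease. Afterwards $q\ge M-1-S$ up to time $t_1+1$. In particular, $|\mathbf Z|>S-H/2$ throughout $[t_1,t_1+1]$.

During the last eighth of the first leg, $\nu_x\ge3.4\gamma$. If $\mathbf Z$ stayed in the gate for all of this time, $q$ would reach $\psi T/(8\kappa)\to\infty$, contrary to Eq. (14). So $Z_x\le\gamma$ at some moment, and then $q\ge2.3\gamma$. It follows that $Q\ge2\gamma$ throughout the third leg.

We claim that $Z_x<-2M$ at some time during the third leg. Suppose not. By Eq. (17), the directions $|\xi-(i+2)\rho|\le\zeta$ form a wedge $\mu_-Q\le P\le\mu_+Q$, with

$$
\mu_-\ge\rho/3,\qquad \mu_+\le4.1\rho,\qquad \mu_+-\mu_-\ge\zeta .
$$

Whenever $\mathbf Z$ is in this wedge during the third leg, we have $-2M\le Z_x\le-\gamma$ and $\psi/2\le\chi\le\psi$. So $\mathbf Z$ lies on a spoke, and $k\le k(\mathbf Z)<J$. Since $U_k=40M/T$, we obtain

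$$
\mu_-\dot q\ \ge\ \frac\rho3\,(U_k-S)\ \ge\ \frac{10\gamma}{T}=\dot{\boldsymbol\nu}\cdot\mathbf e_\perp .
$$

By Eq. (16), $P-\mu_-Q$ therefore grows by at most $8\eta$ during any stay in the wedge. Crossing the wedge requires it to grow by at least $\zeta Q\ge200\eta$.

At the start of the leg, $P\le2\eta<\mu_-Q$. Hence $P\le\mu_+Q$ at its end, where also $|P-10\gamma|\le2\eta$. This gives $Q\ge9.9\gamma/(4.1\rho)>2.4M$ and thus $Z_x<-2M$. This contradiction proves the claim.

It follows that $q\ge2M-1-S$ on $[t_1+4T,t_1+1]$. On this interval $\mathbf Z\in\mathcal F$, so $w=s_k$ by Eq. (18). On $[t_1+1,t_1+1+4T]$, the same equation gives $0\le w\le S$. At time $t_1+1+4T$, and for as long afterwards as $\mathbf Z$ stays in $\mathcal C_k$, we therefore have

$$
|a-s_k|\le4TS=0.48\,d_k .
$$

By Eqs. (13) and (16), this inequality places $\mathbf Z$ in the interior of $\mathcal C_k$. So $\mathbf Z$ does stay there, and the system is at rest in $\mathcal C_k$ before time $J+6$.

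**Probability of success.** Define $\mathbf f$ by $\mathbf f(-1)=0$, $\dot{\mathbf f}=\boldsymbol\nu_0$ on $[-1,0]$, and $\dot{\mathbf f}(t)=\dot{\mathbf f}(t-1)+\dot{\boldsymbol\nu}(t)$ thereafter. Then $\mathbf f$ is adapted, and $\mathbf f(t)-\mathbf f(t-1)=\boldsymbol\nu(t)$. In every case $\int|\dot{\mathbf f}|^2\le C\gamma$, with $C$ independent of $\gamma$. We choose $\gamma$ so small that this is at most $1/(4J)$.

Condition on the path of $\phi$ and on everything before the trial. By Girsanov's theorem, we can change the measure so that $\mathbf W$ acquires the drift $\sqrt{\ln(1/\epsilon)}\,\dot{\mathbf f}$. Under the new measure, $\mathbf N-\boldsymbol\nu$ has the original law of $\mathbf N$. The trial then succeeds with probability at least $1/2$ for small $\epsilon$.

The density of the new measure has second moment at most $\epsilon^{-1/(4J)}=\lambda^{1/2}$. By the Cauchy–Schwarz inequality, the true conditional probability of success is at least $\lambda^{-1/2}/4$. There are $\lfloor\lambda/(J+7)\rfloor$ consecutive trials, so all of them fail with probability at most $e^{-\sqrt\lambda/C}=o(\epsilon)$.

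#### 6. Mean arrival time

We now collect the contributions to $\langle\bar\ell(t_*)\rangle$. The failure of (G1)–(G4), or of all trials, contributes $o(\epsilon)$. Orientations with $\cos\phi(t_*)>4\psi_J$ contribute nothing further. Those with $|\cos\phi(t_*)|\le4\psi_J$ have $\bar\ell\le5\psi_J$ and contribute at most $C\psi_J^2$.

For the remaining orientations, $\bar\ell(t_*)\le2\kappa q(t_*)$. A successful trial brings the system to rest in some $\mathcal C_j$ with $j\le m$. By Eqs. (13) and (14), and since $h_j\ge h_m$, it stays there as long as $|\mathbf N|\le h_m-T_0$. If this holds until $t_*$, then $q(t_*)\le s_m\psi$, which vanishes for $m=0$.

By Eq. (11), the bound on $|\mathbf N|$ is violated in $[t_*-\lambda,t_*]$ with probability at most $\lambda^{m-J+2}$, independently of $\phi$. In that case we use $q\le3M$. Finally, a given $m\ge1$ implies $\psi\le4\psi_m$ and has probability at most $C\psi_m$. Altogether,

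$$
\langle\bar\ell(t_*)\rangle\le o(\epsilon)+C\psi_J^2
+C\kappa\Big[\lambda^{2-J}+\sum_{m=1}^{J-1}\psi_m\big(\psi_m+\lambda^{m-J+2}\big)\Big].
$$

Here $\psi_J^2=\epsilon\lambda^3$, the bracket is at most $C\lambda^{3-J}$, and $\kappa=\lambda^{-J}\sqrt{\ln(1/\epsilon)}$. The estimate is uniform in $t_*\ge3n_0$, so

$$
\Delta\le C\epsilon\lambda^3\sqrt{\ln(1/\epsilon)}=o\big(\epsilon^{1-2/J}\big).
$$

With Eq. (3), this proves Result 3.

## IV. Summary

We have determined the exponent with which steering from positions alone can approach ideal photon nudging at large Péclet number. Every strategy has a relative excess time of at least $\sqrt{1+2/\mathrm{Pe}}-1$. Asymptotically, this is a loss of drift speed of at least $\sqrt{D_TD_R}/\pi$, which a stronger laser does not remove.

The linear and angular laws of Ref. [5], with delays up to $\tau_R$, achieve at best an excess of order $\mathrm{Pe}^{-2/3}$. An on–off law attains this order at $\delta\sim\tau_R\mathrm{Pe}^{-2/3}$. The gap is due to the form of these laws, since another function of a single delayed displacement achieves $\mathrm{Pe}^{-1+o(1)}$. Neither further delays nor a full Bayesian filter can improve that exponent.

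These results assume planar rotation, exact and instantaneous position measurements, a distant target and no trapping force. Result 3 is asymptotic. Its constants are very large, and we make no claim about the performance of that law at experimental Péclet numbers. It remains open whether a single delay can achieve an excess of exactly order $1/\mathrm{Pe}$. The case of three-dimensional rotational noise, in which the projected speed that carries the memory itself fluctuates, is also open.
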